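# Minimax Bounds on Stochastic Batched Equilibrium Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

After $n$ sequential steps, stochastic gradient descent solves the expected variational inequality of any bounded vector field to accuracy $n^{-1/2}$. This guarantee underlies its rates for convex optimization, for learning in games and for performative prediction. We determine how much interaction the guarantee requires when queries come in $M$ batches of size $n$. In each dimension $d\ge 3$, the number of rounds needed to recover the sequential rate up to logarithmic factors lies between $\frac12(d-2)\log\log n$ and $\frac32(d+1)\log\log n$ for large $n$. In dimensions one and two, three rounds suffice. The upper bound assumes no convexity, monotonicity or continuity, and it improves exponentially on the logarithmic round count of cutting-plane methods. With $\tilde O(d^2)$ further rounds, its leading constant is linear in $d$. It follows that $\Theta(d\log\log n)$ is also the round complexity of performatively stable mixtures and of coarse correlated equilibria in convex games.

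**Keywords:** Batched optimization, expected variational inequalities, correlated equilibria, performative prediction

## 1. Introduction

Observations can often be collected in parallel, while every change in how they are collected forces a wait. Stochastic gradient descent sits at one extreme of this tradeoff, since it moves after each observation. It is nevertheless used far beyond convex minimization, because its basic guarantee assumes nothing about the vector field it follows. For any bounded field $F$ on a compact convex set $\mathbf D\subset\mathbb R^d$, the empirical distribution $\mu$ of $n$ noisy projected steps has *residual*

$$\operatorname{res}_F(\mu):=\max_{z\in\mathbf D}\int\langle F(y),y-z\rangle\,d\mu(y) \tag{1}$$

of order $n^{-1/2}$ in expectation (Zinkevich, 2003; Nemirovski et al., 2009). Zhang et al. (2025) call the problem of making (1) small an *expected variational inequality*. In this paper we ask how few rounds of interaction suffice for the same accuracy.

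The question comes from Duchi, Ruan and Yun (2018), who study convex minimization with $M$ rounds of $n$ noisy queries. For smooth strongly convex objectives, they show that about $d\log\log n$ rounds are necessary and sufficient to match sequential methods. Their algorithms shrink a box around the minimizer, and outside dimension one this relies on curvature. They leave open whether as few rounds suffice even for Lipschitz convex functions.

We show that the $d\log\log n$ law requires neither curvature nor convexity. Let $\mathfrak M_M$ be the minimax residual over all bounded fields. For $d\ge3$ we prove

$$c\,(nM)^{-\frac12\left(1-\left(1-\frac2d\right)^M\right)}\;\le\;\mathfrak M_M\;\le\;C\sqrt{\log M}\;n^{-\frac12\left(1-2^{-J}\right)},\qquad J=\left\lfloor\frac{M-2}{1.035(d+1)}\right\rfloor, \tag{2}$$

where the upper bound requires $J\ge1$ and the constants do not depend on $n$ or $M$. These bounds determine the number of rounds needed for the sequential rate to within a factor that tends to three as $d$ grows. The restriction $d\ge 3$ is necessary, because on the line and in the plane a constant number of rounds is enough.

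Several lines of work are close to ours. The residual (1) appears in the accuracy certificates of Nemirovski, Onn and Rothblum (2010). Papadimitriou and Roughgarden (2008) compute correlated equilibria by cutting planes, and Zhang et al. (2025) extend their method to arbitrary fields. Farina and Perdomo (2026a) obtain performative stability from no-regret learning, and later use expected variational inequalities to reduce the number of deployed models (Farina and Perdomo, 2026b). A round in our model may deploy many models at once, so we count a different resource. Cutting-plane methods can be batched by estimating each cut from a whole batch, which takes a number of rounds logarithmic in $n$. We know of no better published guarantee for general fields. Doubly logarithmic round counts arise in parallel selection (Valiant, 1975) and batched bandits (Perchet et al., 2016). Nemirovski (1994) and Bubeck et al. (2019) treat noiseless parallel convex optimization in high dimension. Our lower bound uses nested hidden regions, following Smith et al. (2017) and Duchi et al. (2018), and a truncated oracle in the manner of Nemirovski (1994).

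**Notation.** Norms are Euclidean, $\mathbf B(c,r)$ is a closed ball, and $\mathbf B=\mathbf B(0,1)$. Logarithms are natural unless marked. We write $\ell_y(z)=\langle F(y),y-z\rangle$.

## 2. Problem Formulation

The domain $\mathbf D\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter at most one. An *oracle* for $F:\mathbf D\to\mathbb R^d$ answers a query $y$ with a random vector $Z$ satisfying

$$\mathbb E Z=F(y),\qquad \mathbb E\|Z\|^2\le1 .$$

In particular $\|F\|\le 1$. Each answer uses fresh randomness. Other bounds on the diameter and second moment follow by scaling.

In each of $M$ rounds, an algorithm chooses at most $n$ queries based on earlier rounds, and then sees the answers. It finally outputs a distribution $\widehat\mu$ on $\mathbf D$. The minimax residual $\mathfrak M_M$ is the infimum of those $\varepsilon$ for which some $M$-round algorithm has $\mathbb P(\operatorname{res}_F(\widehat\mu)>\varepsilon)\le\frac12$ for every field and oracle.

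The model contains the following problems.

**i. Minimization and saddle points.** If $F$ is a subgradient field of a convex function, the mean of $\mu$ has optimality gap at most $\operatorname{res}_F(\mu)$. The same holds for the duality gap of a convex–concave function (Nemirovski et al., 2010).

**ii. Performative stability** (Perdomo et al., 2020). Deploying a model $y$ produces data $S\sim\mathcal P(y)$, where the map $\mathcal P$ is arbitrary. For a loss $L(y;S)$ convex in $y$, let $F(y)$ be its expected subgradient under $\mathcal P(y)$. The stability gap

$$\max_z\int\mathbb E_{S\sim\mathcal P(y)}[L(y;S)-L(z;S)]\,d\mu(y)$$

is at most $\operatorname{res}_F(\mu)$, with equality for $L(y;S)=\langle S,y\rangle$.

**iii. Convex games.** Player $i$ has a domain $\mathbf D_i$, translated to contain $0$, and a loss $L_i(x)$ convex in $x_i$. The oracle estimates the vector of subgradients $F_i(x)\in\partial_{x_i}L_i(x)$. The *coarse correlated equilibrium gap* of $\mu$ is

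$$\max_i\max_{z_i}\int[L_i(x)-L_i(z_i,x_{-i})]\,d\mu(x).$$

A standard lifting (cf. Gordon et al., 2008) bounds this gap by a residual. Consider the convex set of vectors $\phi=(w_i,w_ix_i)_i$, where $w$ is a probability vector and $x_i\in\mathbf D_i$. To each $\phi$ associate its profile $x$, taking $x_i=0$ if $w_i=0$, and put

$$G(\phi)=\big(-\langle F_i(x),x_i\rangle,\;F_i(x)\big)_i .$$

Then $\langle G(\phi),\phi\rangle=0$. If $\phi'$ puts all its weight on player $i$ and action $z_i$, then

$$\langle G(\phi),\phi-\phi'\rangle=\langle F_i(x),x_i-z_i\rangle\ge L_i(x)-L_i(z_i,x_{-i}).$$

Thus $\operatorname{res}_G$ bounds the gap. The lifted set has diameter at most $3$ and dimension less than twice that of the game, and the lifted oracle has second moment at most $2$.

## 3. The big ideas

This section is heuristic. The proofs are in the appendices.

### 3.1. Achieving the sequential rate

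A *cut* at $y$ removes all points $z$ with $\ell_y(z)<\epsilon$, including $y$ itself. Once the cuts have removed all of $\mathbf D$, the minimax theorem mixes their base points into a distribution with residual at most $\epsilon$.

Cuts are cheap in small regions. To place a cut correctly throughout a region of diameter $r$, we need $F(y)$ only to accuracy $\epsilon/r$, which costs $r^2/\epsilon^2$ queries. If $\epsilon=Rn^{-1/2}$, one round therefore pays for $(R/r)^2$ cuts. Spread evenly, they divide the surviving volume by about that number, since what survives is convex and avoids every query. If the surviving set stayed round, its diameter would obey

$$r_{m+1}/R=(r_m/R)^{1+2/d}.$$

For a large constant $R$, it would reach $\epsilon$ after about $\frac d2\log\log n$ rounds.

The difficulty is that the set need not stay round. It can become a needle of length one, and then every cut costs a whole batch. We therefore work in a tree of windows whose diameters decrease doubly exponentially. Each window shrinks its own local set using cheap cuts. It then passes the few cuts that matter to its parent, which measures them again more accurately. Summarizing many constraints by a few is familiar from low-dimensional linear programming (Clarkson, 1995).

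Two obstacles remain. First, local progress can mislead, since a convex set looks thin near a tip. Only a window through a central point shows its true thickness. Second, the central window changes as the set shrinks, and rebuilding the subtree after each change would cost an extra factor of $\log\log n$.

We handle both obstacles by speculation. The children of each window have a fixed order, which predicts when each may be needed. Small windows, being cheap, begin work long before that time. A potential function credits this speculative work in advance and shows that a round yields nearly one unit of progress on average. Each of the $\log_2\log n$ scales can absorb only about $d$ units.

### 3.2. Lower bounds and the information recursion

The hard field resembles the gradient of $\epsilon\log\|y-u\|$ for a hidden point $u$. It has $\ell_y(u)\approx\epsilon$ except very near $u$, so a good distribution must locate $u$. We arrange that the field at distance $r$ reveals $u$ only to resolution of order $r$.

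Suppose that $u$ is known to within $r_{m-1}$ before round $m$. About a fraction $(r_m/r_{m-1})^d$ of the queries fall within $r_m$ of $u$, where the signal has size $\epsilon/r_m$. The round can resolve the scale $r_m$ only if

$$n\left(\frac{r_m}{r_{m-1}}\right)^d\frac{\epsilon^2}{r_m^2}\gtrsim1 .$$

For $d\ge3$, solving this recursion with $r_0=1$ and $r_M=\epsilon$ gives the exponent in (2). The signal in the construction of Duchi et al. weakens near the solution, so their last rounds are the slow ones. Here it strengthens, and the first rounds are slow.

## 4. Lower Bounds

We prove the following theorem in Appendix A.

**Theorem 1** *Let $d\ge3$ and let $p\ge0$ be an integer. There is a constant $c>0$, depending only on $\mathbf D$ and $p$, such that the following hold for all $n,M\ge1$.*

1. *For every $M$-round algorithm there is a gradient field $F$, with partial derivatives of order at most $p$ bounded by one, and an oracle with Gaussian noise, such that with probability at least $4/5$,*
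$$\operatorname{res}_F(\widehat\mu)\ge c\,(nM)^{-\frac12\left(1-\frac1{p+1}\left(1-\frac2d\right)^M\right)}.$$

2. *The same bound with $p=0$ holds for the coarse correlated equilibrium gap of two-player convex games with continuous losses and $\mathbf D_1=\mathbf D_2=\mathbf D$.*

We make three remarks.

1. Every fixed number of rounds loses a power of $n$. As $M\to\infty$, the bound becomes the sequential rate $(nM)^{-1/2}$.

2. Irregularity of the field is not the cause. Bounding $p$ derivatives lowers the implied number of rounds by only $O(d\log(p+1))$.

3. Part 1 applies unchanged to performative stability with a linear loss. The hard fields are not monotone, so the theorem makes no claim about convex minimization.

## 5. Upper Bounds

The algorithms and their analysis are in Appendices B through D. Here $C$ is a universal constant.

**Theorem 2** *Fix $\delta\in(0,\frac12]$.*

1. *Let $d,J\ge1$ be integers and let $M\ge1.035(d+1)J+M_0$. There is an $M$-round algorithm such that, for every field and oracle,*
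$$\mathbb P\left(\operatorname{res}_F(\widehat\mu)\le C_1\sqrt{\log(M/\delta)}\;n^{-\frac12\left(1-2^{-J}\right)}\right)\ge1-\delta .$$
*One may take either*

   (a) *$M_0=2$ and $C_1=(2d)^{Cd}$, or*

   (b) *$M_0=Cd^2\log^2(2d)$ and $C_1=Cd$.*

2. *If $d\le2$, there is a $(d+1)$-round algorithm such that, for every field and oracle,*
$$\mathbb P\left(\operatorname{res}_F(\widehat\mu)\le Cn^{-1/2}\log^2(n/\delta)\right)\ge1-\delta .$$

**Corollary 3** *Fix $\mathbf D$, and let $M^\star(n)$ be the least $M$ with $\mathfrak M_M\le n^{-1/2}\log^3n$. For all large $n$, we have $M^\star(n)\le d+1$ if $d\le2$, and*

$$\frac{d-2}2\log\log n\;\le\;M^\star(n)\;\le\;\frac{3(d+1)}2\log\log n\qquad\text{if }d\ge3 .$$

**Proof** The upper bounds follow from Theorem 2, with $J=\lceil\log_2\log n\rceil$ and $1.035/\log2<3/2$. For the lower bound, put $a=\frac{d-2}2\log\frac d{d-2}<1$. If $M\le\frac{d-2}2\log\log n$, then $(1-2/d)^M\ge(\log n)^{-a}$. Theorem 1 then gives $\mathfrak M_M\ge c(nM)^{-1/2}\exp(\frac12\log^{1-a}n)$, which eventually exceeds $n^{-1/2}\log^3n$. ∎

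By Section 2, the order $d\log\log n$ is also tight for performative stability and for coarse correlated equilibria. Theorem 2 further shows that $O(d\log\log n)$ rounds suffice for Lipschitz convex minimization, which answers the question of Duchi et al. for first-order oracles. In terms of accuracy, part 1(b) reaches residual $\varepsilon$ with $\tilde O(\operatorname{poly}(d)/\varepsilon^2)$ queries in total, in $O(d\log\log(1/\varepsilon))+\tilde O(d^2)$ rounds.

Some questions remain. The two exponents in (2) do not coincide, so we do not know the exact rate for fixed $M$ or the constant in Corollary 3. We do not know the best additive term compatible with a polynomial leading constant. Finally, we count only queries and rounds, and our algorithm as described does not run in time polynomial in $d$.

## References

I. Bárány, M. Katchalski, and J. Pach. Quantitative Helly-type theorems. *Proceedings of the AMS*, 86, 1982.

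S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

J. Duchi, F. Ruan, and C. Yun. Minimax bounds on stochastic batched convex optimization. In *COLT*, 2018.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026a.

G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026b.

G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In *ICML*, 2008.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

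M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55, 2008.

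V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

A. Smith, A. Thakurta, and J. Upadhyay. Is interaction necessary for distributed private learning? In *IEEE Symposium on Security and Privacy*, 2017.

L. G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4, 1975.

B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix A. Proof of Theorem 1

We first construct instances in which a good output must put mass near a hidden point. We then compare the true oracle with one that reveals this point gradually. In this appendix, $C$ may depend on $\mathbf D$ and $p$.

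### A.1. Field and game construction

Let $\gamma=1/40$. Fix a cube in $\mathbf D$ of diameter at most $\gamma$, and draw $u$ uniformly from it. Let $u_k$ be the center of the dyadic subcube of generation $k$ that contains $u$. Then $\|u-u_k\|\le\gamma2^{-k}$, the point $u_0$ is deterministic, and $u_k$ determines $u_0,\dots,u_{k-1}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put $\psi_k(y)=\psi(2^k\|y-u_k\|)$. For $\epsilon$ and $K$ to be chosen, define

$$F(y)=\epsilon\sum_{k=0}^K4^k\psi_k(y)(y-u_k),\qquad L(x,y)=\epsilon\sum_{k=0}^K2^k\psi_k(y)\|x-u_k\| .$$

Each term of $F$ is radial, so $F$ is a gradient field. Its derivatives of order at most $p$ are bounded by $C\epsilon2^{(p+1)K}$. In the game, the players choose $x$ and $y$ and have losses $L(x,y)$ and $L(y,x)$. We use $0$ as the subgradient of the norm at the origin.

**Lemma 4** *If $\mu$ gives mass at most $1/10$ to $\mathbf B(u,2^{-K})$, then $\operatorname{res}_F(\mu)\ge\epsilon/10$. If the first marginal of a distribution on profiles does so, its equilibrium gap is at least $\epsilon/10$.*

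**Proof** Let $s_k=2^k\|y-u\|$. Then

$$\ell_y(u)\ge\epsilon\sum_k\psi_k(y)(s_k^2-\gamma s_k).$$

Only indices with $s_k<\gamma$ contribute negatively, and together they contribute at least $-2\gamma^2\epsilon$. If $\|y-u\|>2^{-K}$, some $k\le K$ has $s_k\in(\frac12,1]$, and for it $\psi_k(y)=1$. In that case $\ell_y(u)\ge\epsilon(\frac14-\frac\gamma2-2\gamma^2)\ge\epsilon/5$. Integrating proves the first claim.

For the game, let $s_k=2^k\|x-u\|$. Then

$$L(x,y)-L(u,y)\ge\epsilon\sum_k\psi_k(y)\max\{-s_k,\;s_k-2\gamma\}.$$

The negative terms total at least $-4\gamma\epsilon$. So the two players' gains from deviating to $u$ always sum to at least $-\epsilon/5$.

Now suppose that one of the two points is outside $\mathbf B(u,2^{-K})$. By symmetry, let $x$ be the one farther from $u$. The index with $s_k\in(\frac12,1]$ has $\psi_k(y)=1$, so the gains sum to at least $\epsilon(\frac12-10\gamma)=\epsilon/4$. The expected sum is therefore at least $\epsilon(0.9/4-0.1/5)>\epsilon/5$, and one player gains half of this. ∎

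The oracle adds independent $\mathsf N(0,1/(4d))$ noise to each coordinate. In both problems the mean answer has the form $\sum_{k\le K}T_k$, with the following properties.

- $T_k$ depends on $u$ only through $u_k$.
- $\|T_k\|\le3\epsilon2^k$.
- $T_k=0$ unless a queried point, or one of the two queried actions, is within $4\cdot2^{-k}$ of $u$.

The second moment condition holds if $6\epsilon2^K\le\frac12$.

### A.2. The information recursion

Put

$$\beta=\frac{(1-2/d)^M\log_2(nM)}{p+1},\qquad k_0=0,\qquad k_m=\left\lfloor\frac{dk_{m-1}+\beta}{d-2}\right\rfloor .$$

The sequence $k_m$ is nondecreasing and satisfies

$$dk_{m-1}-(d-2)k_m\le d-\beta,\qquad 2k_m+\beta\le\frac d{d-2}(2k_{m-1}+\beta). \tag{3}$$

Set $K=k_M+k_*$ and $\epsilon=c_0\sqrt{2^\beta/(nM)}$. We will choose the integer $k_*$ large and then $c_0$ small, both depending only on $\mathbf D$ and $p$.

The second inequality in (3) gives $(p+1)(2k_M+\beta)\le\log_2(nM)$. Hence $\epsilon2^{(p+1)K}\le c_02^{(p+1)k_*}$, and the derivative and moment conditions hold for small $c_0$.

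Let $\mathbb P$ be the joint law of $u$, the algorithm's randomness and the transcript. Let $\mathbb Q$ be the same law when round $m$ is answered with mean $\sum_{k\le k_m}T_k$.

Under $\mathbb Q$, condition on $u_{k_{m-1}}$ and on the queries of round $m$. The point $u$ is still uniform on its subcube of generation $k_{m-1}$. So at any one query, $T_k\ne0$ has probability at most $C2^{-d(k-k_{m-1})}$. Minkowski's inequality gives

$$\Big(\mathbb E_{\mathbb Q}\Big\|\sum_{k>k_m}T_k\Big\|^2\Big)^{1/2}\le C\epsilon\sum_{k>k_m}2^{k-d(k-k_{m-1})/2}\le C\epsilon\,2^{(dk_{m-1}-(d-2)k_m)/2}\le C\epsilon2^{-\beta/2}.$$

The series converges because $d\ge3$, and the last step uses (3). By the chain rule and the formula for Gaussian divergence,

$$D_{\rm kl}(\mathbb Q\,\|\,\mathbb P)\le CnM\epsilon^22^{-\beta}=Cc_0^2 .$$

For small $c_0$, Pinsker's inequality gives $\|\mathbb P-\mathbb Q\|_{\rm TV}\le1/10$.

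### A.3. Finishing the proof

Under $\mathbb Q$, the output is independent of $u$ given $u_{k_M}$. The expected mass that it, or its first marginal, gives to $\mathbf B(u,2^{-K})$ is therefore at most $C2^{-dk_*}$. Choose $k_*$ to make this at most $1/100$.

By Markov's inequality, the hypothesis of Lemma 4 holds with $\mathbb Q$-probability at least $9/10$. It thus holds with $\mathbb P$-probability at least $4/5$, and hence with at least that probability for some fixed $u$. The resulting error $\epsilon/10$ is the claimed bound. ∎

## Appendix B. Proof of Theorem 2: roadmap and tools

Appendix C proves part 1, and Appendix D proves part 2. From now on $C$ is universal. We use four classical facts.

**(F1)** (John, 1948.) Every nonempty compact convex $P\subset\mathbb R^d$ satisfies $c+E\subset P\subset c+dE$ for a point $c$ and a centered, possibly degenerate, ellipsoid $E$.

**(F2)** (Helly.) If finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do at most $d+1$ of them.

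**(F3)** (Grünbaum, 1960.) A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**(F4)** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1.) Draw $k$ independent points from $\nu$, and fix a class of sets of VC dimension $V\ge1$. With probability at least $1-\delta'$, every set $E$ in the class contains between $k\nu(E)/2-\Lambda$ and $2k\nu(E)+\Lambda$ of the points, where $\Lambda=C(V\log(2k)+\log(1/\delta'))$. Ellipsoids have $V\le(d+1)^2$.

The first lemma is the median-of-means estimate of Nemirovski and Yudin (1983).

**Lemma 5** *For $\lambda>0$ and $\delta'\le\frac12$, at most $C\lambda^{-2}\log(1/\delta')$ parallel queries at $y$ give a vector $g$ with $\|g-F(y)\|\le\lambda$, with probability at least $1-\delta'$.*

**Proof** If $\lambda\ge1$, take $g=0$. Otherwise form $\lceil8\log(1/\delta')\rceil$ averages of $\lceil36/\lambda^2\rceil$ answers each. Each average is within $\lambda/3$ of $F(y)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\delta'$. Output an average lying within $2\lambda/3$ of more than half of the averages, or $0$ if there is none. ∎

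**Lemma 6** *Suppose finitely many pairs $(y_i,g_i)$ satisfy $\|g_i-F(y_i)\|\le\lambda$, and every $z\in\mathbf D$ has $\langle g_i,y_i-z\rangle\le\eta$ for some $i$. Then one can compute from the pairs a distribution with residual at most $\eta+\lambda$.*

**Proof** The minimax theorem gives probability weights $\mu_i$ with $\sum_i\mu_i\langle g_i,y_i-z\rangle\le\eta$ on $\mathbf D$. Replacing $g_i$ by $F(y_i)$ changes the sum by at most $\lambda$. ∎

For a nonempty compact convex set $P$, define the *width* $a_i(P)$ as the largest radius of an $i$-dimensional ball centered at $0$ and contained in $P-P$. Widths are monotone under inclusion. An ellipsoid with semi-axes $\alpha_1\ge\dots\ge\alpha_d$ has widths $2\alpha_i$. So for the ellipsoid of (F1),

$$2\alpha_i\le a_i(P)\le2d\alpha_i. \tag{4}$$

Call a point $x$ *deep* in $P$ if $x+\frac1{8d^2}(P-P)\subset P$. Since $P-P\subset2dE$, it suffices that $x+\frac1{4d}E\subset P$. In particular, all points of $c+E/2$ are deep, and so are all points of $\frac1{4d}c+(1-\frac1{4d})P$.

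The next lemma is a simple quantitative Helly theorem, in the spirit of Bárány et al. (1982). Put $q=2d(d+1)$.

**Lemma 7** *Let $P$ be the subset of a compact convex set $S$ defined by finitely many weak linear inequalities. At most $q$ of the inequalities define a subset $Q$ of $S$ with the following property. If $P$ is empty, so is $Q$. Otherwise $a_i(Q)\le d^2a_i(P)$ for all $i$.*

**Proof** The empty case is (F2). Otherwise take $c,E$ from (F1). The box circumscribed about $c+dE$ along its axes is an intersection of $2d$ half-spaces $H$, and it lies in $c+d^{3/2}E$. For each such $H$, no point of the convex set $S\setminus H$ satisfies all the inequalities. By (F2), at most $d+1$ of them already exclude $S\setminus H$. Keeping these for every $H$ gives $Q\subset c+d^{3/2}E$, and (4) finishes the proof. ∎

**Lemma 8** *Let $P'\subset P$ be nonempty compact convex sets, let $\tau>0$, and let $x$ be the centroid of $P+\tau\mathbf B$. If $\mathbf B(x,\tau)$ contains no deep point of $P'$, then*

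$$\operatorname{vol}(P'+\tau\mathbf B)\le0.85\operatorname{vol}(P+\tau\mathbf B).$$

*In particular, $\mathbf B(x,\tau)$ contains a deep point of $P$.*

**Proof** Let $c$ be the center given by (F1) for $P'$. The set $\frac1{4d}c+(1-\frac1{4d})(P'+\tau\mathbf B)$ is a compact convex subset of $P+\tau\mathbf B$. Each of its points is within $\tau$ of a deep point of $P'$, so it misses $x$. By (F3), its volume is at most $(1-1/e)\operatorname{vol}(P+\tau\mathbf B)$. Finally, $(1-\frac1{4d})^d\ge\frac34$ and $\frac43(1-1/e)<0.85$. ∎

## Appendix C. Arbitrary Dimension

### C.1. Description of the algorithm

**Parameters.** Let $\omega=1/100$, $\chi=1+2\omega$ and $t_*=C_*d\log(2d)$, where $C_*$ is a large universal constant. Put

$$t_j=2^j\Big(t_*+\frac{2^{-J}\log n}{4\chi}\Big).$$

Take $r_0=4$ in case (a) and $r_0=e^{-2\chi t_*}$ in case (b). With another large universal constant $C_0$, define

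$$R=r_0e^{\chi t_1}=r_0e^{2\chi t_*}n^{2^{-J-1}}\ge1,\qquad \epsilon=C_0\,d\,R\sqrt{\frac{\log(M/\delta)}n}.$$

Set $r_{-1}=1$, $r_j=Re^{-\chi t_{j+1}}$ for $0\le j\le J$, and $\epsilon_j=2^{-j}\epsilon$ for $-1\le j\le J$. Then

$$\log(r_{j-1}/r_j)=\chi t_j\quad(1\le j\le J),\qquad r_J\le 2^{-J}Rn^{-1/2}\le\epsilon_J. \tag{5}$$

**The tree.** The root has level $-1$, and its window is $\mathbf D$. A node $v$ of level $j\in\{0,\dots,J\}$ has a center $c_v$, a *window* $W_v=\mathbf B(c_v,r_j/2)$, and a *core* $\mathbf B(c_v,r_j/4)$. Thus every window of level $j$ has diameter at most $r_j$. For $v$ of level $l$, write $v_{-1},v_0,\dots,v_l=v$ for the path from the root.

Let $\tau=r_0/12$. The centers of level $0$ form a maximal $\tau$-separated subset of $\mathbf D$. There are $N_0\le(1+2/\tau)^d$ of them.

For $1\le j\le J$, let $N_j=\lceil e^{2dt_j}\rceil$, and let $\nu_j$ be the uniform distribution on $r_{j-1}\mathbf B$. Apply (F4) with $\delta'=1/(2N_j)$ and take a union bound over $k$. This gives points $o_{j,1},\dots,o_{j,N_j}$ such that, for all ellipsoids $E$ and all $k\le N_j$,

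$$k\nu_j(E)/2-\Lambda_j\le\#\{i\le k:o_{j,i}\in E\}\le2k\nu_j(E)+\Lambda_j,\qquad \Lambda_j=Cd^3t_j>1. \tag{6}$$

Each node $v$ of level $j-1$ has $N_j$ children, and its $k$th child has center $c_v+o_{j,k}$.

**Bodies.** Each node $v$ of level $j$ keeps a growing list of *cuts* $(y,g)$. Its *body* is

$$P_v=\{z\in P_{\mathrm{parent}(v)}\cap W_v:\ \langle g,y-z\rangle\ge3\epsilon_j\text{ for all cuts }(y,g)\text{ of }v\}.$$

For the root, the ambient set is $\mathbf D$. Bodies shrink with time and along paths.

Initially only the leaves have cuts. A leaf $v$ receives one cut $(y,0)$, with $y\in\bigcap_{j\le J}W_{v_j}$, if this intersection is nonempty. In either case its body is empty.

**Scores and ranks below level zero.** For $1\le j\le J$, let $[a]_j$ be the nearest point to $a$ in $[r_j,r_{j-1}]$. The *score* of a node with nonempty body is

$$\sigma_j(v)=\frac1{t_j}\sum_{i=1}^d\log\frac{r_{j-1}}{[a_i(P_v)]_j}\in[0,\chi d].$$

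It measures how thin the body is at scale $j$, and it cannot decrease when the body shrinks. Put $H_j=3(4d)^d\Lambda_j$. A node $u$ of level $j$ that is the $k$th child of its parent has *rank*

$$\rho(u)=\frac1{t_j}\log\frac k{H_j}.$$

Call a child *central* if its core contains a deep point of its parent's body.

**Scores and ranks at level zero.** One node of level $0$ is *designated*. To choose it, let $x$ be the centroid of $P_{\rm root}+\tau\mathbf B$, and take a node whose center is within $2\tau$ of $x$. Its core contains $\mathbf B(x,\tau)$, so it is central by Lemma 8. We make this choice at the start. We repeat it after any round in which the designated node ceases to be central, and call this a *switch*.

Let $s$ be the number of switches so far, and let $A=\lceil\log_2(600d)\rceil$. Set $\sigma_0(\mathrm{root})=As$. The designated node has rank $As$, and the other nodes of level $0$ have rank $A(s+1)$. With these definitions, no score or rank ever decreases in time.

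**Active nodes.** A node $u$ of level $j\ge0$ is *live* if its window meets its parent's body. Its non-root ancestors are then live as well. Its *excess* is

$$e(u)=\big(\rho(u)-\sigma_j(\mathrm{parent}(u))\big)_+ .$$

A live node $u$ of level $l$ is *active* if

$$e(u_j)+e(u_{j+1})+\dots+e(u_l)\le l-j+1\qquad\text{for all }0\le j\le l. \tag{7}$$

> **Algorithm 1.** While the root's body is nonempty, for at most $M$ rounds:
>
> 1. Every active node $u$ selects at most $q$ of its cuts by Lemma 7, with $S=P_{\mathrm{parent}(u)}\cap W_u$.
> 2. For every cut $(y,g)$ selected at level $l$, estimate $F(y)$ to accuracy $\epsilon_{l-1}/r_{l-1}$ by Lemma 5. Use failure probability $\delta_0=\delta/(2qM)$ if $l=0$, and $\delta_l=\delta e^{-3t_l}/M$ otherwise. All these queries form one batch.
> 3. Add each selected $y$, with its new estimate, to the list of the parent. Update the bodies and, if the root's body is nonempty, the designated node.
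>
> If the root's body is empty, apply Lemma 6 to the root's cuts. Otherwise output any distribution.

### C.2. Single-round analysis

We first show that some central child always has zero excess, while few live children have small excess.

**Lemma 9** *Let $v$ have level $j-1$ and a nonempty body. Then $v$ has a central child of zero excess. If $j\ge1$, then also*

$$\sum_{u\text{ live child of }v}e^{-t_je(u)}\le e^{\omega t_j}.$$

**Proof** For $j=0$, take the designated node. Let $j\ge1$. Write $w=t_j\sigma_j(v)$ and $a_i=a_i(P_v)$, and take $c,E,\alpha_i$ as in (4). Since $a_i\le r_{j-1}$, we have $[a_i]_j=\max\{a_i,r_j\}$.

A child is central if its center lies in $c+E/2+(r_j/4)\mathbf B$. This subset of $\mathbf B(c_v,r_{j-1})$ contains an ellipsoid with semi-axes

$$\alpha_i/2+r_j/4\ge[a_i]_j/(4d).$$

After translation by $-c_v$, that ellipsoid has $\nu_j$-measure at least $(4d)^{-d}e^{-w}$. Apply (6) with $k=\lfloor H_je^w\rfloor$, which is at most $N_j$ for large $C_*$. The lower bound in (6) is at least $(\Lambda_j-1)/2>0$. So some central child has index at most $H_je^w$, and hence zero excess.

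The center of a live child lies in $c+dE+(r_j/2)\mathbf B$. This set lies in an ellipsoid with semi-axes $d[a_i]_j$, whose translate has $\nu_j$-measure at most $d^de^{-w}$. If the $i$th live child has index $k$, then (6) gives

$$i\le2kd^de^{-w}+\Lambda_j.$$

Thus either $i\le2\Lambda_j$ or $k\ge ie^w/(4d^d)$. In both cases

$$e^{-t_je(u)}=\min\{1,H_je^w/k\}\le4d^dH_j/i.$$

The sum is therefore at most $4d^dH_j(1+\log N_j)$. The logarithm of this quantity is $O(d\log(2d)+\log t_j)$, which is at most $\omega t_j$ for large $C_*$. ∎

**Lemma 10** *Each round uses at most $n$ queries. With probability at least $1-\delta$, all estimates have the requested accuracy.*

**Proof** Since $A>1$, the designated node is the only active node of level $0$.

Let $u$ be active at level $l\ge1$. The $t_j$ increase, so summation by parts in (7) gives

$$\sum_{j=1}^lt_je(u_j)\le\sum_{j=1}^lt_j\le2t_l .$$

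On the other hand, fix a node of level $0$. By Lemma 9, applied level by level, the sum of $\exp(-\sum_{j=1}^lt_je(u_j))$ over its live descendants of level $l$ is at most $e^{2\omega t_l}$. Hence it has at most $e^{(2+2\omega)t_l}$ active descendants of level $l$.

By (7) with $j=0$, an undesignated node has such descendants only if $l+1\ge A$. In that case $\log N_0\le3dt_*\le\omega t_l$. So level $l$ has at most $e^{(2+3\omega)t_l}$ active nodes in all.

Write $\mathsf L=\log(M/\delta)\ge1$, so that $\log(1/\delta_l)\le4t_l\mathsf L$. By Lemma 5, the number of queries for level $l\ge1$ is at most

$$Cq\,e^{(2+3\omega)t_l}\,\frac{r_{l-1}^2}{\epsilon_{l-1}^2}\,t_l\mathsf L\le\frac{CqR^2\mathsf L}{\epsilon^2}\cdot4^lt_le^{-\omega t_l}.$$

For large $C_*$, the last factors sum to at most one over $l\ge1$. Level $0$ uses at most $Cq\mathsf L/\epsilon^2$ queries, because $q\le2M^2$. The total is at most $CqR^2\mathsf L/\epsilon^2$, which is at most $n$ for large $C_0$.

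Conditionally on the past, some estimate in a given round fails with probability at most

$$q\delta_0+\sum_{l\ge1}qe^{(2+3\omega)t_l}\delta_l\le\delta/M.$$

A union bound over the rounds completes the proof. ∎

From now on, assume that all estimates have the requested accuracy. Then every cut $(y,g)$ of a node $v$ of level $j$ satisfies

$$y\in W_v,\qquad\|g-F(y)\|\le\epsilon_j/r_j. \tag{8}$$

The first statement holds because $y$ came from a leaf below $v$. For the initial cuts, the second follows from (5) and $\|F\|\le1$.

A superscript $m$ denotes the state after $m$ rounds. The next lemma says that a parent inherits the progress of a central child.

**Lemma 11** *Let $u$ be a child of $v$, of level $j$. Suppose that $u$ is active in round $m$, that $P_v^m$ is nonempty, and that $u$ is central after round $m$. Then $P_u^{m-1}$ is nonempty, and*

$$\sum_{h>j}\sigma_h^m(v)\ge\sum_{h>j}\sigma_h^{m-1}(u)-\omega .$$

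**Proof** Let $Q$ be the subset of $P_v^{m-1}\cap W_u$ defined by the cuts that $u$ selects. Take $z\in P_v^m\cap W_u$ and a selected cut $(y,g)$, with new estimate $g'$. Applying (8) at both $v$ and $u$ gives

$$\langle g,y-z\rangle\ge\langle g',y-z\rangle-\epsilon_{j-1}-\epsilon_j\ge2\epsilon_{j-1}-\epsilon_j=3\epsilon_j .$$

Hence $P_v^m\cap W_u\subset Q$.

Let $x$ be a deep point of $P_v^m$ in the core of $u$. Then $\mathbf B(x,r_j/4)\subset W_u$. So for each $i$, the set $Q$ contains an $i$-dimensional ball about $x$ of radius $\min\{a_i(P_v^m)/(8d^2),\,r_j/4\}$. By Lemma 7, $P_u^{m-1}$ is nonempty and

$$a_i(P_u^{m-1})\ge\frac{\min\{a_i(P_v^m),r_j\}}{4d^4}.$$

For $h>j$ we have $r_{h-1}\le r_j$, and therefore $[a_i(P_u^{m-1})]_h\ge[a_i(P_v^m)]_h/(4d^4)$. It follows that

$$\sigma_h^{m-1}(u)\le\sigma_h^m(v)+d\log(4d^4)/t_h.$$

The error terms sum to at most $d\log(4d^4)/t_*\le\omega$. ∎

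### C.3. Multi-round analysis

For a live node $u$ of level $j$, put

$$\phi(u)=\sigma_j(\mathrm{parent}(u))+e(u)=\max\{\sigma_j(\mathrm{parent}(u)),\,\rho(u)\}.$$

This quantity is nonnegative and does not decrease in time. For a node $v$ of level $l\ge-1$ with nonempty body, define the potential

$$\Phi(v)=\sum_{h=0}^l\phi(v_h)+\sum_{h=l+1}^J\sigma_h(v).$$

The potential counts the excess along the path as if it were progress already made. The root has no path above it, so its potential counts only actual progress.

**Lemma 12** *If $v$ has level $l$ and $P_v^m$ is nonempty, then $\Phi^m(v)\ge(1-\omega)m-(J-l)$.*

**Proof** We use induction on $m$, for all nodes at once. The case $m=0$ holds because $\Phi\ge0$.

Let $m\ge1$. Leaves have empty bodies, so $l<J$. By Lemma 9, after round $m$ the node $v$ has a central child $u$ of zero excess. Therefore

$$\Phi^m(v)=\sum_{h=0}^{l+1}\phi^m(u_h)+\sum_{h>l+1}\sigma_h^m(v)\ \ge\ \sum_{h=0}^{l+1}\phi^{m-1}(u_h)+\sum_{h>l+1}\sigma_h^m(v). \tag{9}$$

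Since $u$ is live after round $m$, it was also live before it. There are two cases.

*Case 1: $u$ was active in round $m$.* By Lemma 11, $P_u^{m-1}$ is nonempty, and the right side of (9) is at least $\Phi^{m-1}(u)-\omega$. The induction hypothesis gives

$$\Phi^m(v)\ge(1-\omega)(m-1)-(J-l-1)-\omega=(1-\omega)m-(J-l).$$

*Case 2: $u$ was not active in round $m$.* By (7), some $j\in\{0,\dots,l+1\}$ satisfies

$$\sum_{h=j}^{l+1}e^{m-1}(u_h)>l-j+2.$$

Let $v'=u_{j-1}$, which is $v$ or an ancestor of $v$. Bodies shrink along paths and in time, so

$$\phi^{m-1}(u_h)\ge\sigma_h^{m-1}(v')+e^{m-1}(u_h)\quad(j\le h\le l+1),\qquad \sigma_h^m(v)\ge\sigma_h^{m-1}(v')\quad(h>l+1).$$

Substituting in (9) and applying the induction hypothesis to $v'$ gives

$$\Phi^m(v)\ge\Phi^{m-1}(v')+l-j+2\ge(1-\omega)(m-1)-(J-l)+1 .$$

This is at least the claimed bound. ∎

### C.4. Finishing the proof

Suppose that the root's body is nonempty after $m$ rounds, with $s$ switches. The root's potential is at most $As+\chi dJ$. Lemma 12 with $l=-1$ gives

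$$m\le\frac{(\chi d+1)J+1+As}{1-\omega}<1.035(d+1)J+2+2As. \tag{10}$$

In case (a), every core of level $0$ contains $\mathbf D$, so $s=0$.

In case (b), Lemma 8 shows that $\operatorname{vol}(P_{\rm root}+\tau\mathbf B)$ is multiplied by at most $0.85$ from one designation to the next. This volume stays between $\tau^d\operatorname{vol}\mathbf B$ and $(1+\tau)^d\operatorname{vol}\mathbf B$. Hence

$$s\le7d\log(1+1/\tau)\le Cd^2\log(2d).$$

In both cases $2+2As\le M_0$, so (10) gives $m<M$. The root's body is therefore empty within $M$ rounds.

Now apply Lemma 6 with $\eta=3\epsilon_{-1}$ and $\lambda=\epsilon_{-1}$. The output has residual at most

$$8\epsilon=8C_0\,d\,r_0e^{2\chi t_*}\sqrt{\log(M/\delta)}\;n^{-\frac12\left(1-2^{-J}\right)}.$$

The two choices of $r_0$ give the two values of $C_1$. ∎

## Appendix D. Dimensions One and Two

For $d\le2$, one batch can pay for every dyadic cell at every scale. This lets us run a bisection, of the kind used for planar fixed points (Hirsch et al., 1989), after the data have been collected.

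Translate $\mathbf D$ into $[0,1]^d$. Let $\epsilon=2^{-K}$ be within a factor of two of $C_0n^{-1/2}\log^2(n/\delta)$. We may assume $K\ge1$, since every residual is at most one. For $0\le i\le K$, a *$k$-face of generation $i$* is a $k$-dimensional face of a dyadic subcube of side $2^{-i}$.

Before round $k+1$, we construct for every such face $S$ a set $Y_S\subset S\cap\mathbf D$ satisfying

$$|Y_S|\le(5K)^k,\qquad\min_{y\in Y_S}\ell_y(z)\le2k\epsilon\quad\text{for all }z\in S\cap\mathbf D. \tag{11}$$

In round $k+1$, we estimate $F$ at the points of $Y_S$ to accuracy $2^i\epsilon/4$. The size bound in (11) will always hold, and the second bound will hold if all earlier estimates are accurate.

**Construction.** For $k=0$, take $Y_S=S\cap\mathbf D$. For $k\ge1$, use downward induction on $i$. If $i=K$, the face has diameter at most $2\epsilon$, so any one point of $S\cap\mathbf D$ will do. If that set is empty, take $Y_S=\emptyset$.

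Let $i<K$. The bisectors that divide $S$ into its $2^k$ subfaces consist of at most four $(k-1)$-faces of generation $i+1$. Let $Y$ be the union of their sets. The estimates from round $k$ give affine functions $\widehat\ell_y$, for $y\in Y$, that are within $\epsilon$ of $\ell_y$ on $S$. Consider the convex set

$$\{z\in S\cap\mathbf D:\ \widehat\ell_y(z)>(2k-1)\epsilon\text{ for all }y\in Y\}.$$

By (11) for $k-1$, it misses the bisectors. It therefore lies in a single subface $S'$, which the algorithm can identify. If the set is empty, or an inaccurate estimate leaves no such subface, choose $S'$ arbitrarily. Put $Y_S=Y\cup Y_{S'}$.

Every point of $S\cap\mathbf D$ outside the displayed set has $\ell_y(z)\le2k\epsilon$ for some $y\in Y$. The points inside it are covered by $Y_{S'}$. Also $|Y_S|\le4K(5K)^{k-1}+1\le(5K)^k$. This proves (11).

**Cost.** There are at most $CK^24^K$ estimates in all. We may therefore give each a failure probability $\delta'$ with $\log(1/\delta')\le C(K+\log(1/\delta))$, so that all succeed with probability at least $1-\delta$.

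Generation $i$ has at most $C2^{di}$ faces. Since $d\le2$ and $K\le\log_2n$, each round uses at most

$$\sum_{i=0}^KC\,2^{di}K^2\,\frac{4^{-i}}{\epsilon^2}\log\frac1{\delta'}\le\frac{C\log^4(n/\delta)}{\epsilon^2}\le n$$

queries, for large $C_0$.

**Output.** After round $d+1$, the field is known to accuracy $\epsilon/4$ on the set $Y_S$ for $S=[0,1]^d$. By (11), Lemma 6 applies with $\eta=5\epsilon$ and gives residual at most $6\epsilon$. ∎
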